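# The Sample Complexity of PAC Reinforcement Learning under Coverage and Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tabular Markov decision process (MDP), data that cover all policies are enough for PAC reinforcement learning (RL). In a large MDP the learner also needs a class of value functions, and the weakest standard assumption is that this class contains $Q^\star$. We determine how many online episodes are needed under these two conditions alone. For horizon $H$, $A$ actions, coverability $C$ and accuracy $\varepsilon$, the minimax sample complexity is

$$\exp\Big(\Theta\big(\sqrt{H\,\log A\,\log(C/\varepsilon)}\big)\Big),$$

up to factors polylogarithmic in the class size and the inverse failure probability. This holds whenever $C/\varepsilon$ lies between a fixed polynomial in $AH$ and $A^H$. At constant accuracy, the lower bound applies even if the uniform policy is known to have concentrability at most $C$. The upper bound is attained by a new algorithm, RELAY, which is given no covering policy. Hence, under realizability alone, coverage makes the cost of learning subexponential in the horizon but not polynomial, and knowing a covering policy changes the exponent by at most a constant factor.

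## 1 Introduction

Coverage measures how well a data distribution represents the states and actions that policies can reach. Through concentrability coefficients, it underlies most guarantees for offline RL (Munos, 2003; Chen and Jiang, 2019). It also suggests a plan for online RL: first find a way to collect covering data, then learn from those data. Al-Marjani et al. (2023) carried out this plan in tabular MDPs. They characterized the cost of *active coverage* and built PAC algorithms on top of a near-optimal coverage routine.

Coverage coefficients can be small even when the state space is enormous, so one hopes that the plan extends to function approximation. Xie et al. (2023) showed that the existence of a covering distribution, called *coverability*, gives polynomial sample complexity online, provided the value class is closed under Bellman backups. Closure is a much stronger requirement than *realizability*, which asks only that the class contain $Q^\star$. Later results replace closure with other resources, such as a class of density ratios (Amortila et al., 2024) or resets to previously visited states (Mhammedi et al., 2024).

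This leaves a basic quantitative question. With ordinary online episodes and realizability alone, how much is coverage worth? Without any coverage, importance sampling learns from $A^{O(H)}$ episodes, up to lower-order factors (Kearns et al., 1999). The answer could lie anywhere between this bound and a polynomial.

**Contributions.** Let $\Lambda=\sqrt{H\log A\log(C/\varepsilon)}$.

First, we prove that every algorithm needs $e^{\Omega(\Lambda)}$ episodes (Theorem 1). In the hard MDPs the reward function is known, and at constant accuracy the uniform policy covers all policies. The main ingredient is a random table of action values that violates the Bellman equation, although almost no violation is visible along any fixed path.

Second, we give an algorithm that needs only $e^{O(\Lambda)}\log^2(2|\mathcal F|/\delta)$ episodes for a class $\mathcal F$ (Theorem 2 and Corollary 3). Several times per episode, it hands control to a candidate that is optimistic about the current state. Coverability ensures that these handovers lose almost no predicted value.

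Finally, we draw consequences for active coverage, for simulators and for offline data (Section 4).

## 2 Realizable PAC RL and its Complexity

We consider episodic MDPs with a finite state space $\mathcal S$ of arbitrary size, a set $\mathcal A$ of $A\ge2$ actions, horizon $H$ and a fixed initial state $s_1$. Each state belongs to one stage. The reward $r_h$ at stage $h$ lies in $[0,1]$, so returns lie in $[0,H]$.

Policies may be randomized and may depend on the history of the current episode. We write $V^\pi$ for the expected return of $\pi$, $V^\star$ for its maximum, and $Q^\star$ for the optimal action-value function. The probabilities that $\pi$ visits $s$ and $(s,a)$ at stage $h$ are $p_h^\pi(s)$ and $p_h^\pi(s,a)$.

The concentrability of a state-action distribution $\rho$ and the coverability of the MDP are

$$C_{\rm conc}(\rho):=\max_{h,s,a}\frac{\max_\pi p_h^\pi(s,a)}{\rho_h(s,a)},\qquad C_{\rm cov}:=\max_h\sum_{s,a}\max_\pi p_h^\pi(s,a),$$

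with $0/0=0$. The maxima over $\pi$ are attained by Markov policies. The complexity of proportional coverage in Al-Marjani et al. (2023) is $\varphi^\star:=\inf_\pi C_{\rm conc}(p^\pi)$. Directly from the definitions,

$$A\le C_{\rm cov}\le\varphi^\star\le C_{\rm conc}(p^{\rm unif}),\tag{1}$$

where "unif" is the policy that picks actions uniformly at random.

**Assumption 1 (Realizability).** The learner is given a finite class $\mathcal F$ of functions $f=(f_h)_{h\le H}$, with $f_h(s,a)\in[0,H]$, such that $Q^\star\in\mathcal F$.

**Notation.** For $f\in\mathcal F$, let $V_h^f(s):=\max_af_h(s,a)$ and $V^f_{H+1}:=0$. Let $\pi^f$ be a deterministic greedy policy for $f$. We write $\operatorname{avg}_{f\in\mathcal G}$ for the uniform average over a set $\mathcal G$. Logarithms are natural.

### 2.1 Learning problem

In each episode the learner picks a policy, runs it from $s_1$, and observes the states and rewards. It has no other access to the MDP, and its computation is unrestricted.

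**Definition 1.** An algorithm is *$(\varepsilon,\delta)$-PAC with budget $n$* on a family of MDPs if, on every member, with probability at least $1-\delta$, it stops within $n$ episodes and returns a policy $\widehat\pi$ with $V^{\widehat\pi}\ge V^\star-\varepsilon$.

### 2.2 The complexity of learning under coverage

**Theorem 1.** *Let $A\ge2$, $H\ge1280$, $C\ge2A$ and $0<\varepsilon\le1/50$ satisfy $(AH)^8\le C/\varepsilon\le A^H$. Put*

$$\Lambda:=\sqrt{H\,\log A\,\log(C/\varepsilon)}.$$

*There are a class $\mathcal F$ with $\log|\mathcal F|\le\Lambda$ and a finite family of MDPs on a common state space such that:*

1. *every member has $Q^\star\in\mathcal F$ and $C_{\rm cov}\le C$;*
2. *no algorithm is $(\varepsilon,3/4)$-PAC on the family with budget $e^{\Lambda/200}$.*

*If $\varepsilon=1/50$, every member also satisfies $C_{\rm conc}(p^{\rm unif})\le C$.*

The proof is in Appendices A and B. Here is the idea.

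An episode consists of rounds. In each round the learner moves to one of $m$ nodes, and every candidate in $\mathcal F$ recommends a move. Following the true candidate for $k$ rounds keeps the learner on *cash* nodes and ends with a payment. The uniform policy also visits these nodes. The learner could therefore hope to find the true candidate by correlating its rewards with each candidate's predictions.

We prevent this by adding *credit* nodes. They display the same values as cash nodes, but end with a small fee. Their frequency is chosen so that fees and payments cancel, conditionally on everything the learner has seen, up to an average error of order $(2/m)^k$.

Realizability forces a credit node to be worth what it displays. It must therefore lead to a slightly larger payment $k$ rounds later, and that payment must be hidden in turn. This process dies out because credit nodes need to be frequent only *in conditional expectation*. We let them appear rarely but in large numbers, so that each new generation is polynomially less likely than the previous one.

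After $k$ generations, which take $k^2$ rounds, the remaining signal has size $m^{-\Omega(k)}$. A round takes $\log_Am$ stages, and choosing $m=(C/\varepsilon)^{\Theta(1)}$ gives the stated rate.

### 2.3 Links to existing lower bounds

Foster et al. (2022) proved that concentrability and realizability do not suffice for offline RL. Jia et al. (2024) proved a related result for policy evaluation from whole trajectories. We borrow their device of hiding information in a state space so large that the informative states are never seen twice. In both works the data distribution is fixed, whereas Theorem 1 must handle every adaptive policy.

For policy classes without value functions, Sekhari et al. (2021) and Krishnamurthy et al. (2025) proved exponential lower bounds. The use of many candidates with unrelated recommendations comes from that line of work. The additional difficulty here is that the true candidate displays the exact optimal value of every action in every state.

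## 3 Exploration by Relaying Optimistic Candidates

Suppose that all candidates in a set $\mathcal G$ predict a high return. We would like either to achieve this return or to refute a sizable fraction of $\mathcal G$. Running a single greedy policy may refute only its own candidate, so we let the candidates share an episode.

Fix a window length $k\in[H]$ and a known bound $C\ge C_{\rm cov}$. Set

$$L:=\lceil H/k\rceil,\qquad h_\ell:=1+(\ell-1)k\quad(\ell\le L),\qquad h_{L+1}:=H+1,\qquad B:=4CH^2/\varepsilon.$$

Window $\ell$ consists of stages $h_\ell,\dots,h_{\ell+1}-1$. For each state $s$ at stage $h_\ell$, choose

$$w_\ell(\cdot\mid s)\in\arg\max\Big\{\operatorname{avg}_{f\in\mathcal G}w(f)V^f_{h_\ell}(s)\ :\ 0\le w\le B^{\ell-1},\ \operatorname{avg}_{f\in\mathcal G}w(f)=1\Big\}.\tag{2}$$

At the start of window $\ell$, the *relay policy* $\pi_{\mathcal G}$ draws $f_\ell=f$ with probability $w_\ell(f\mid s_{h_\ell})/|\mathcal G|$. It then follows $\pi^{f_\ell}$ until the window ends. In words, it picks among the fraction $B^{-(\ell-1)}$ of candidates that value the current state most.

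To test a candidate on window $\ell$, define

$$Z_\ell(f):=V^f_{h_\ell}(s_{h_\ell})-\sum_{h=h_\ell}^{h_{\ell+1}-1}r_h-V^f_{h_{\ell+1}}(s_{h_{\ell+1}}),\qquad \mathcal E_\ell(f):=\mathbb E\big[w_\ell(f\mid s_{h_\ell})Z_\ell(f)\big].$$

The expectation is under the policy that follows $\pi_{\mathcal G}$ before stage $h_\ell$ and $\pi^f$ from then on. The Bellman equation gives $\mathcal E_\ell(Q^\star)=0$ whenever $Q^\star\in\mathcal G$.

One dataset serves to test all candidates. If an episode follows $\pi_{\mathcal G}$ before stage $h_\ell$ and plays uniformly from then on, an unbiased estimate of $\mathcal E_\ell(f)$ is

$$A^{h_{\ell+1}-h_\ell}\,\mathbf 1\{\text{all actions in window }\ell\text{ agree with }\pi^f\}\;w_\ell(f\mid s_{h_\ell})\,Z_\ell(f).\tag{3}$$

The algorithm uses the parameters

$$\alpha:=\frac{\varepsilon}{8L},\qquad K:=B^{L-1},\qquad R:=\Big\lceil\frac{4H}\varepsilon\Big\rceil\Big\lceil\frac{KH}\alpha\log(2|\mathcal F|)\Big\rceil,\qquad n:=\Big\lceil5\Big(\frac{HKA^k}{\alpha}\Big)^2\log\frac{2RL|\mathcal F|}\delta\Big\rceil.$$

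> **Algorithm 1: RELAY**
>
> **Input:** class $\mathcal F$, bound $C$, window length $k$, accuracy $\varepsilon$, confidence $\delta$.
>
> Initially all candidates are active. For levels $i=1,2,\dots$, repeat the following iteration as long as $\mathcal G:=\{f\text{ active}:V_1^f(s_1)\ge H-i\varepsilon/4\}$ is nonempty.
>
> 1. For each $\ell\le L$, collect $n$ fresh episodes that follow $\pi_{\mathcal G}$ before stage $h_\ell$ and play uniformly from then on.
> 2. For each $\ell\le L$ and $f\in\mathcal G$, let $\widehat{\mathcal E}_\ell(f)$ be the empirical mean of (3).
> 3. If $\operatorname{avg}_{f\in\mathcal G}\widehat{\mathcal E}_\ell(f)\le3\alpha$ for every $\ell$, **return** $\pi_{\mathcal G}$.
> 4. Otherwise deactivate every $f\in\mathcal G$ with $\max_\ell\widehat{\mathcal E}_\ell(f)>\alpha$.

**Theorem 2 (Sample complexity of RELAY).** *Let $\varepsilon,\delta\in(0,1)$. RELAY is $(\varepsilon,\delta)$-PAC with budget $RLn$ on all MDPs that satisfy Assumption 1 and $C_{\rm cov}\le C$.*

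The proof is in Appendix C. Its main step shows that, by coverability, the state at the end of a window reveals little more about the candidate in control than the state at its start. Outside an event of probability $C/B$, the conditional law of that candidate is feasible for the next problem (2). The next candidate is therefore at least as optimistic on average.

### 3.1 Choosing the window length

Long windows make importance sampling expensive, while short windows make $K$ large. Balancing the two costs matches the lower bound.

**Corollary 3.** *With $k=\min\{H,\lceil\sqrt{H\log B/\log A}\rceil\}$, the budget of RELAY is*

$$O\Big(H^9\varepsilon^{-5}\exp\big(8\sqrt{H\log A\log(4CH^2/\varepsilon)}\big)\log^2(2|\mathcal F|/\delta)\Big).$$

*In the parameter range of Theorem 1, this is $e^{O(\Lambda)}\log^2(2|\mathcal F|/\delta)$.*

### 3.2 Comparison with prior work

Optimistic elimination based on average Bellman errors is due to Jiang et al. (2017). The estimator (3) applies the trajectory reuse of Kearns et al. (1999) to one window. RELAY adds the handovers (2) and the associated weighted tests. As in halving algorithms, it measures progress by the fraction of candidates removed.

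The closest rate we know of is that of Li (2026), for learning a realizable *policy* class with access to a reset distribution. There the complexity is $\exp(\Omega(H))$ under all-policy concentrability. It is $\exp(\Theta(\sqrt H))$ under pushforward concentrability, a stronger condition that bounds every transition kernel by the reset distribution (see also Xie and Jiang, 2021). RELAY uses a value class, and needs neither resets nor a pushforward condition.

## 4 Consequences for PAC RL

Throughout this section, take $\varepsilon=1/50$ and parameters in the range of Theorem 1. For example, with $A=2$ and $C=(2H)^8$, the complexity is $2^{\Theta(\sqrt{H\log H})}$.

**Active coverage.** The upper bound assumes only that the smallest coverage coefficient in (1) is at most $C$. The lower bound holds when the largest one is. The rate is therefore the same whether we assume that a covering distribution exists, that a covering policy exists, or that a covering policy is given. In particular, no coverage routine can extend the tabular reduction to a polynomial guarantee under realizability alone.

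**Simulators.** Mhammedi et al. (2024, Theorem 3.1) show that, under Assumption 1, $\mathrm{poly}(C_{\rm cov},H,\log|\mathcal F|,1/\varepsilon,\log(1/\delta))$ samples suffice if the learner may reset to any state it has visited. Our results identify the worst-case cost of losing this ability. In the example above, it is a factor $2^{\Theta(\sqrt{H\log H})}$.

**Offline and hybrid data.** One online episode can simulate a trajectory of the uniform policy, or a rollout from its state distribution at any stage. Theorem 1 therefore also bounds the total number of samples needed by a learner that combines such data with online interaction.

## 5 Conclusion

Under coverage and realizability, the logarithm of the minimax sample complexity is of order $\sqrt{H\log A\log(C/\varepsilon)}$. We have not determined the constant in the exponent. Theorem 1 also does not cover $C/\varepsilon<(AH)^8$, or accuracies proportional to $H$. RELAY is a statistical result: it enumerates $\mathcal F$, and the policy it returns remembers which candidate is in control. Attaining the same rate with standard optimization oracles is a natural next question.

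## Appendix A. Random Tables with Hidden Bellman Errors

Fix integers $k\ge4$ and $m\ge49k^6$, and put

$$T:=k^2,\qquad\eta:=m^{-(k-1)/2}.$$

Split the rounds $1,\dots,T$ into $k$ consecutive blocks of $k$ rounds. A round is *opening* if it is the first of its block and *closing* if it is the last. Each round has $m$ nodes, indexed by $[m]$.

### A.1 Construction

**Constants.** Set $v_{T+1}=1$ and $u_{T+1}=0$. For $t=T,\dots,1$, define

$$v_t:=\begin{cases}\dfrac{kv_{t+1}+u_{t+1}}{k+1}&t\text{ closing},\\[4pt] v_{t+1}&\text{otherwise},\end{cases}\qquad u_t:=\frac{c_tv_t+(m-c_t)u_{t+1}}m,\tag{4}$$

where $c_t=1$ if $t$ is opening and $c_t=k+1$ otherwise. Backward induction gives $0\le u_{t+1}\le u_t\le v_t\le1$. There are $k$ closing rounds, and $u_t\le u_{t+1}+(k+1)/m$. Hence

$$v_t\ge\Big(\frac k{k+1}\Big)^k\ge\frac1e,\qquad u_t\le\frac{2k^3}m.\tag{5}$$

**Kinds.** Each node has one of four kinds: *cash*, *credit*, *plain* or *dead*. In a *dead round* all nodes are dead, and in a *live round* none is. The *census* of a round records the number of nodes of each kind.

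The censuses form a Markov chain. In round 1 all nodes are cash. A dead round is followed by a dead round. If round $t-1$ is live, round $t$ is drawn as follows.

| | Round $t-1$ has a credit node | Round $t-1$ has no credit node |
|---|---|---|
| $t$ not opening | One cash node, $k$ credit nodes, the rest plain. | One cash node. The other $m-1$ nodes are all credit with probability $k/(m-1)$, and otherwise all plain. |
| $t$ opening | One cash node, the rest plain. | All nodes are cash with probability $u_t/v_t$, and otherwise all are dead. |

Given the censuses, arrange the kinds uniformly at random in each round, independently across rounds. Let $z_t(b)$ be the kind of node $b$ in round $t$.

**Pointers.** Given all kinds, independently draw a pointer $\sigma_t(b)\in[m]$ for each node.

- If $t$ is not closing, a cash or credit node points to a uniformly chosen node of its own kind in round $t+1$.
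- If $t<T$ is closing, a credit node points to the unique cash node of round $t+1$.
- Every other pointer is uniform on $[m]$.

The census rules ensure that the required target nodes exist. We call the resulting collection of kinds and pointers a *table*.

**Labels and values.** Cash and credit nodes are both called *marked*. The *label* of a node consists of its pointer and its class, which is marked, plain or dead. Thus a label does not say whether a marked node is cash or credit.

The *value* $\bar q_t(b)$ of a node is $v_t$ if it is marked, $u_{t+1}$ if it is plain, and $0$ if it is dead. Set $\bar q_{T+1}\equiv0$. For a dead node let $q_t(b,\cdot)\equiv0$. For any other node let

$$q_t(b,a):=\begin{cases}\bar q_t(b)&a=\sigma_t(b),\\[2pt] \dfrac{mu_{t+1}-\bar q_t(b)}{m-1}&a\ne\sigma_t(b).\end{cases}\tag{6}$$

The vector $q_t(b,\cdot)$ depends only on $t$ and the label $\lambda$ of the node, so we also write it as $q_t(\lambda,\cdot)$. In live rounds $\bar q_t(b)\ge u_{t+1}$. It follows that, for every label,

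$$\max_aq_t(b,a)=\bar q_t(b),\qquad|q_t(b,a)|\le1.\tag{7}$$

Finally, define the *residual*

$$e_t(b,a):=q_t(b,a)-\bar q_{t+1}(a)\in[-2,2].$$

### A.2 Residuals are nearly invisible along a path

**Lemma 4.** *Fix nodes $b_1,\dots,b_{T+1}\in[m]$. Let $\mathcal L_t$ be the $\sigma$-field generated by the labels of $b_1,\dots,b_t$ in rounds $1,\dots,t$, respectively. For every $t\le T$,*

$$\mathbb E\,\big|\mathbb E[e_t(b_t,b_{t+1})\mid\mathcal L_t]\big|\le\eta.$$

*Proof.* Write $e_t=e_t(b_t,b_{t+1})$. Let $\mathcal H_t^-$ be generated by the censuses up to round $t$, the kinds $z_s(b_s)$ for $s\le t$, and the pointers $\sigma_s(b_s)$ for $s<t$. Let $\mathcal H_t$ also include $\sigma_t(b_t)$. Let $\mathcal L_t^-$ be $\mathcal L_t$ without this last pointer. Then $\mathcal L_t\subseteq\mathcal H_t$ and $\mathcal L_t^-\subseteq\mathcal H_t^-$.

*Step 1: symmetry.* Let $t<T$. Given $\mathcal H_t^-$, the next census follows the Markov transition above. Moreover, the joint law of $\sigma_t(b_t)$ and $z_{t+1}(\cdot)$ is invariant under permutations of the nodes of round $t+1$.

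Consequently, given $\mathcal H_t^-$, the pointer $\sigma_t(b_t)$ is uniform. It is independent of the pair formed by the next census and the kind of the node pointed to. Given the pointer, the other $m-1$ nodes are exchangeable.

For a real function $\psi$ on kinds, put

$$P_\psi:=\mathbb E\big[\psi(z_{t+1}(\sigma_t(b_t)))\mid\mathcal H_t^-\big],\qquad S_\psi:=\mathbb E\Big[\sum_a\psi(z_{t+1}(a))\,\Big|\,\mathcal H_t^-\Big].$$

The preceding observations give

$$\mathbb E[\psi(z_{t+1}(b_{t+1}))\mid\mathcal H_t]=\begin{cases}P_\psi&\sigma_t(b_t)=b_{t+1},\\ (S_\psi-P_\psi)/(m-1)&\text{otherwise}.\end{cases}\tag{8}$$

Let $\chi_t=1$ in the first case and $\chi_t=-1/(m-1)$ in the second. This variable is $\mathcal L_t$-measurable and independent of $\mathcal H_t^-$, and $\mathbb E|\chi_t|=2/m$.

Let $Y_t=1$ if $z_t(b_t)$ is cash, $Y_t=-1/k$ if it is credit, and $Y_t=0$ otherwise.

*Step 2: conditional residuals.* Let $t<T$ be live, and let $\psi$ give the value of a node of round $t+1$. We claim that $S_\psi=mu_{t+1}$. There are three cases.

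- If $t+1$ is not opening, the expected number of marked nodes is $k+1$, whether or not round $t$ has a credit node. The remaining nodes are plain, and the claim follows from (4).
- If $t+1$ is opening and round $t$ has a credit node, then $S_\psi=v_{t+1}+(m-1)u_{t+2}=mu_{t+1}$.
- If $t+1$ is opening and round $t$ has no credit node, then $S_\psi=(u_{t+1}/v_{t+1})\,mv_{t+1}=mu_{t+1}$.

Comparing (6) with (8) now gives

$$\mathbb E[e_t\mid\mathcal H_t]=\chi_t\big(\bar q_t(b_t)-P_\psi\big).$$

For a plain node, the pointer is uniform regardless of the kinds, so $P_\psi=u_{t+1}=\bar q_t(b_t)$. For a marked node in a non-closing round, $P_\psi=v_{t+1}=\bar q_t(b_t)$.

In a closing round, put $g_t:=v_t-u_{t+1}\in[0,1]$. A cash node has $P_\psi=u_{t+1}$, so the difference is $g_t$. A credit node has $P_\psi=v_{t+1}$, so by (4) the difference is $v_t-v_{t+1}=-g_t/k$.

In a dead round, $e_t=Y_t=0$. Altogether, for $t<T$,

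$$\mathbb E[e_t\mid\mathcal H_t]=\begin{cases}g_t\chi_tY_t&t\text{ closing},\\0&\text{otherwise}.\end{cases}\tag{9}$$

*Step 3: information about $Y_t$ contracts.* Put $\beta_t:=\mathbb E|\mathbb E[Y_t\mid\mathcal L_t^-]|\le1$. The last pointer is independent of $\mathcal H_t^-$, so $\mathbb E[Y_t\mid\mathcal L_t]=\mathbb E[Y_t\mid\mathcal L_t^-]$. Thus, for $t<T$,

$$\mathbb E\,\big|\mathbb E[\chi_tY_t\mid\mathcal L_t]\big|=\frac2m\beta_t.\tag{10}$$

Suppose $t$ is not closing, and apply (8) to the function $\psi$ that defines $Y$. After a live round there is one cash node and, in conditional expectation, there are $k$ credit nodes. Hence $S_\psi=0$, which also holds after a dead round. Marked nodes point to their own kind and other nodes point uniformly, so $P_\psi=Y_t$. Therefore

$$\mathbb E[Y_{t+1}\mid\mathcal H_t]=\chi_tY_t.$$

The field $\mathcal L_{t+1}^-$ splits each atom $E$ of $\mathcal L_t$ according to the class of $b_{t+1}$. Since $Y_{t+1}$ vanishes unless this class is marked, the pieces of $E$ contribute exactly $|\mathbb E[Y_{t+1}\mathbf 1_E]|$ to $\beta_{t+1}$. Summing over atoms and using (10),

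$$\beta_{t+1}=\mathbb E\,\big|\mathbb E[Y_{t+1}\mid\mathcal L_t]\big|=\frac2m\beta_t.$$

Each block contains $k-1$ such steps, so $\beta_t\le(2/m)^{k-1}$ in every closing round. By (9) and (10), the quantity in the lemma is at most $(2/m)^k\le\eta$ for every $t<T$.

*Step 4: the final round.* An opening round has no credit node. A live block can therefore be followed by a live block in only two ways: credit nodes appear in one of its $k-1$ later rounds, or the next opening round is all cash. By (5), conditionally on a live start of the block, this has probability at most

$$\frac{(k-1)k}{m-1}+\frac{2ek^3}m\le\frac{7k^3}m\le m^{-1/2}.$$

So round $T$ is live with probability at most $m^{-(k-1)/2}=\eta$. Finally, $|e_T|\le1$ by (7), and $e_T=0$ if round $T$ is dead. ∎

## Appendix B. Proof of Theorem 1

Keep the notation of Appendix A. Suppose that $m=A^d$ for an integer $d\ge1$ and that $H\ge2(Td+1)$. Identify $[m]$ with $\mathcal A^d$. Set

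$$N:=m^k,\qquad G:=\lfloor H/2\rfloor\ge T.$$

### B.1 The hard instances

An instance is indexed by $j\in[N]$ and by a collection of tables $\omega=(\omega^{x,i})_{x,i\in[N]}$, each in the support of the law of Appendix A. We call $x$ a *tag*. The index $i$ corresponds to a candidate function.

An episode contains a game of at most $T$ rounds, each lasting $d$ stages. A game state is a tuple $(x,t,\boldsymbol\lambda,y)$. Here $x$ is a tag, $t$ is the round, $\boldsymbol\lambda=(\lambda^1,\dots,\lambda^N)$ is any vector of labels, and $y$ is the string of fewer than $d$ actions already played in this round. There are also absorbing states *win* and *lose*, with one copy per stage.

Write $\boldsymbol\lambda_t^x(b)$ for the labels of node $b$ in round $t$ of the tables $\omega^{x,1},\dots,\omega^{x,N}$. The transitions are as follows.

1. From $s_1$, any action leads to $(x,1,\boldsymbol\lambda_1^x(1),\emptyset)$, with $x$ uniform on $[N]$.
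2. The first $d-1$ actions of a round are appended to $y$.
3. The $d$-th action completes a string $a\in[m]$. With probability $1-1/(T-t+1)$, the next state is $(x,t+1,\boldsymbol\lambda^x_{t+1}(a),\emptyset)$. Otherwise the game ends. It then moves to *win* with probability

$$\frac12+\frac18\Big(q_t(\lambda^j,a)-\bar q^{\,x,j}_{t+1}(a)\Big)\in\Big[\frac14,\frac34\Big],\tag{11}$$

and to *lose* with the remaining probability. Here $\bar q^{\,x,j}$ denotes the node values of table $\omega^{x,j}$.

The last round of the game is thus uniform on $[T]$, whatever the policy. The reward is $1$ in *win* during the last $G$ stages and $0$ everywhere else. The game is over before these stages begin, so the value of a policy is $G$ times its probability of winning.

### B.2 Realizability and coverage

**Lemma 5.** *The optimal action-value function of instance $(j,\omega)$ is a function $f^j$ that does not depend on $\omega$. The optimal probability of winning is at least $\frac12+\frac1{22T}$. Moreover, $C_{\rm conc}(p^{\rm unif})\le m^2$.*

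*Proof.* We show by backward induction that the optimal probability of winning, upon completing the string $a$ in round $t$ with labels $\boldsymbol\lambda$, is

$$\frac12+\frac{q_t(\lambda^j,a)}{8(T-t+1)}.\tag{12}$$

For $t=T$, this is (11). For $t<T$, abbreviate $q=q_t(\lambda^j,a)$ and $\bar q=\bar q^{\,x,j}_{t+1}(a)$. By (7) and the induction hypothesis, the probability equals

$$\frac1{T-t+1}\Big(\frac12+\frac{q-\bar q}8\Big)+\frac{T-t}{T-t+1}\Big(\frac12+\frac{\bar q}{8(T-t)}\Big),$$

which simplifies to (12).

Hence $Q^\star$ at any game state, reachable or not, is $G$ times the maximum of (12) over the strings that extend $y$ followed by the chosen action. All nodes of round 1 are marked, so $Q^\star$ at $s_1$ is $G(\frac12+\frac{v_1}{8T})$. The values at the absorbing states are the same in all instances. None of these expressions involves $\omega$. The bound on the winning probability follows from $v_1\ge1/e$.

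For concentrability, fix a stage within round $t$. The joint law of the tag and of whether the game is still running does not depend on the policy. Given a tag and a running game, the state-action pair is a deterministic function of the last $2d$ or fewer actions. Each reachable pair therefore has conditional probability at least $A^{-2d}=m^{-2}$ under the uniform policy, and at most $1$ under any policy.

Given that the game has ended, each absorbing state has probability in $[1/4,3/4]$ under every policy. The ratio there is at most $3A\le m^2$. At $s_1$ it is $A$. ∎

We take $\mathcal F:=\{f^1,\dots,f^N\}$.

### B.3 Indistinguishability

Draw all tables independently from the law of Appendix A. Fix a learner that plays $n$ episodes, and include its random seed in the transcript. We compare three laws of this transcript:

- $\mathbb P_j$ is the law on instance $(j,\omega)$, averaged over $\omega$;
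- $\widetilde{\mathbb P}_j$ is the law when all tables are redrawn before each episode;
- $\widetilde{\mathbb P}_0$ is the law when the tables are redrawn and (11) is replaced by $1/2$.

On transcripts that no instance can produce, the learner's behavior is extended arbitrarily.

**Lemma 6.** $\displaystyle\frac1N\sum_{j=1}^N\mathrm{TV}(\mathbb P_j,\widetilde{\mathbb P}_0)\le\frac{n^2}N+\frac{n\eta}4.$

*Proof.* Under $\mathbb P_j$, we may draw the tables of a tag when that tag first appears. This couples $\mathbb P_j$ with $\widetilde{\mathbb P}_j$ until a tag repeats. Hence $\mathrm{TV}(\mathbb P_j,\widetilde{\mathbb P}_j)\le n^2/N$.

Now consider one episode with fresh tables. Condition on the seed and the earlier episodes, so that the learner's strategy is deterministic. Let $O$ be everything it observes before the outcome of the game. This consists of the tag, the last round $\tau$, the chosen path $b=(b_1=1,b_2,\dots,b_{\tau+1})$, and the labels of the $N$ tables at $b_1,\dots,b_\tau$. It does not include the labels at $b_{\tau+1}$. The law of $O$ is the same under $\widetilde{\mathbb P}_j$ and $\widetilde{\mathbb P}_0$.

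For a fixed path $b$, let $\bar e_t^{\,j}(b)$ be the conditional expectation in Lemma 4, computed for table $j$ of this episode. Since the strategy is deterministic, observing a given possible value of $O$ is exactly the event that the tag, the last round and the labels along one *fixed* path take given values. The tables are independent of each other, of the tag and of $\tau$. Therefore

$$\widetilde{\mathbb P}_j(\text{win}\mid O)=\tfrac12+\tfrac18\,\bar e^{\,j}_\tau(b).$$

The rest of the episode is determined by $O$ and the outcome. The total variation distance between the two laws of the episode is thus $\frac18\mathbb E|\bar e^{\,j}_\tau(b)|$. Its average over $j$ is at most

$$\frac18\,\mathbb E\max_{t,\,b}\ \frac1N\sum_{j=1}^N|\bar e^{\,j}_t(b)|,\tag{13}$$

where the maximum ranges over $Tm^T$ pairs of a round and a fixed path.

For each pair, the summands are independent, lie in $[0,2]$, and have mean at most $\eta$ by Lemma 4. By Hoeffding's lemma and the sub-Gaussian maximal inequality, (13) is at most

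$$\frac18\Big(\eta+\sqrt{2\log(Tm^T)/N}\Big)\le\frac\eta4.$$

Here we used $2\log(Tm^T)\le4k^2\log m\le m$, which holds because both $4k^2$ and $\log m$ are at most $\sqrt m$.

Replacing one episode at a time bounds $\mathrm{TV}(\widetilde{\mathbb P}_j,\widetilde{\mathbb P}_0)$ by the sum of the $n$ conditional one-episode distances, each averaged over the past under $\widetilde{\mathbb P}_0$. That law does not depend on $j$. Averaging over $j$ therefore gives at most $n\eta/4$. ∎

**Lemma 7.** *No algorithm is $(1/50,3/4)$-PAC on these instances with budget $1/(8\eta)$.*

*Proof.* Suppose that such an algorithm exists, and build the following test. Run the algorithm up to its budget, and reject if it has not stopped. Otherwise run its output for $n':=12800\,T^2$ further episodes. Accept if the fraction of wins in these episodes is at least $\frac12+\frac1{80T}$.

Since $k\ge4$, we have $1/\eta\ge(7k^3)^3\ge8n'$. The test thus uses at most $1/(4\eta)$ episodes. As $N\ge\eta^{-2}$, the bound of Lemma 6 is at most $1/8$.

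By Lemma 5 and $G\ge T$, a $1/50$-optimal policy wins with probability at least

$$\frac12+\frac1{22T}-\frac1{50T}\ge\frac12+\frac1{40T}.$$

Hoeffding's inequality gives $\mathbb P_j(\text{accept})\ge\frac14(1-e^{-4})$ for every $j$. Under $\widetilde{\mathbb P}_0$, the outcomes are fair coins, so $\widetilde{\mathbb P}_0(\text{accept})\le e^{-4}$. The difference exceeds $1/8$, a contradiction. ∎

### B.4 Choice of parameters

Let $D:=C/\varepsilon$. Let $m=A^d$ be the largest power of $A$ that is at most $\min\{\sqrt D/10,\ A^{H/64}\}$, and set $k:=\lfloor\sqrt{H/(4d)}\rfloor$. Then $1\le d\le H/64$. Hence $k\ge4$ and $2(k^2d+1)\le H/2+2\le H$.

We check that $m\ge49k^6$ and $m\ge D^{1/128}$.

- If the minimum is $\sqrt D/10$, then $m\ge\sqrt D/(10A)\ge D^{3/8}\ge H^3\ge49k^6$.
- Otherwise $d=\lfloor H/64\rfloor\ge\max\{20,H/128\}$. Thus $k\le5$ and $m\ge2^{20}\ge49k^6$. Also $m\ge A^{H/128}\ge D^{1/128}$.

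Since $\log m=d\log A$,

$$\tfrac14\sqrt{H\log A\log m}\ \le\ k\log m\ \le\ \tfrac12\sqrt{H\log A\log m}.$$

It follows that $\log|\mathcal F|\le k\log m\le\Lambda$, and that

$$\frac1{8\eta}\ge m^{k/4}\ge\exp\Big(\frac{\Lambda}{16\sqrt{128}}\Big)\ge e^{\Lambda/200}.$$

If $m^2\le C$, then Lemmas 5 and 7, together with (1), prove the theorem with $C_{\rm conc}(p^{\rm unif})\le C$. This case always applies when $\varepsilon=1/50$, because then $m^2\le D/100=C/2$.

If $m^2>C$, put $\theta:=C/(2m^2)$. Modify the first transition so that it enters the game with probability $\theta$, and otherwise enters a new absorbing state with zero reward. Realizability is preserved by multiplying $f^j_1$ by $\theta$ and assigning value $0$ to the new state. The new coverability is at most $A+\theta m^2\le C$.

An episode of the modified MDP can be simulated with at most one episode of the original. All policy values are multiplied by $\theta$. An $\varepsilon$-optimal policy for the modified MDP is therefore $(\varepsilon/\theta)$-optimal for the original, and $\varepsilon/\theta=2m^2/D\le1/50$. Lemma 7 again gives the result. ∎

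## Appendix C. Analysis of RELAY

### C.1 The value of the relay policy

**Lemma 8.** *If $C_{\rm cov}\le C$, then every nonempty $\mathcal G\subseteq\mathcal F$ satisfies*

$$V^{\pi_{\mathcal G}}\ \ge\ \operatorname{avg}_{f\in\mathcal G}V_1^f(s_1)-\sum_{\ell=1}^L\operatorname{avg}_{f\in\mathcal G}\mathcal E_\ell(f)-\frac\varepsilon4.$$

*Proof.* Probabilities and expectations in this proof are under $\pi_{\mathcal G}$. By the definition of this policy, $f_1$ is uniform on $\mathcal G$ and $\mathbb E[Z_\ell(f_\ell)]=\operatorname{avg}_f\mathcal E_\ell(f)$. Summing over windows and rearranging,

$$V^{\pi_{\mathcal G}}=\operatorname{avg}_fV_1^f(s_1)-\sum_{\ell=1}^L\operatorname{avg}_f\mathcal E_\ell(f)+\sum_{\ell=1}^{L-1}\mathbb E\Big[\big(V^{f_{\ell+1}}_{h_{\ell+1}}-V^{f_\ell}_{h_{\ell+1}}\big)(s_{h_{\ell+1}})\Big].\tag{14}$$

Fix $\ell<L$ and put $h=h_{\ell+1}$. Let $W(s):=\max_\pi p_h^\pi(s)$, so that $\sum_sW(s)\le C$.

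For $f\in\mathcal G$, let $\pi'$ follow $\pi_{\mathcal G}$ before stage $h_\ell$ and $\pi^f$ from then on. Whatever the state at stage $h_\ell$, the relay policy selects $f$ with probability at most $B^{\ell-1}/|\mathcal G|$. Hence

$$\mathbb P(f_\ell=f,\ s_h=s)\le\frac{B^{\ell-1}}{|\mathcal G|}\,p_h^{\pi'}(s)\le\frac{B^{\ell-1}}{|\mathcal G|}\,W(s).$$

Call a state $s$ of positive probability *covered* if $\mathbb P(s_h=s)\ge W(s)/B$. At a covered state, the weights

$$w(f):=|\mathcal G|\,\mathbb P(f_\ell=f\mid s_h=s)$$

have average $1$ and are at most $B^\ell$. They are therefore feasible in (2) for window $\ell+1$. Since $w_{\ell+1}(\cdot\mid s)$ is a maximizer,

$$\mathbb E\big[V_h^{f_{\ell+1}}(s)\mid s_h=s\big]\ge\mathbb E\big[V_h^{f_\ell}(s)\mid s_h=s\big].$$

The uncovered states have total probability at most $\sum_sW(s)/B\le C/B$, and the loss on them is at most $H$. The last sum in (14) is thus at least $-LHC/B\ge-\varepsilon/4$. ∎

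### C.2 Proof of Theorem 2

**Good event.** We have $Z_\ell(f)\in[-2H,H]$ and $0\le w_\ell\le K$. So (3) lies in an interval of length $3HKA^k$. Conditionally on the past, each iteration uses independent fresh episodes. Hoeffding's inequality gives, for each $\ell$ and $f\in\mathcal G$,

$$\mathbb P\big(|\widehat{\mathcal E}_\ell(f)-\mathcal E_\ell(f)|>\alpha\big)\le2\exp\Big(-\frac{2n\alpha^2}{9H^2K^2A^{2k}}\Big)\le\frac\delta{RL|\mathcal F|}.$$

With probability at least $1-\delta$, all estimates in the first $R$ iterations are therefore accurate to within $\alpha$. We work on this event and consider only those iterations.

**Correctness.** Since $\mathcal E_\ell(Q^\star)=0$, the function $Q^\star$ is never deactivated. The algorithm consequently cannot pass the first level $i$ with $H-i\varepsilon/4\le V^\star$. It visits at most $\lceil4H/\varepsilon\rceil$ levels, and each of their thresholds is at least $V^\star-\varepsilon/4$.

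If it returns $\pi_{\mathcal G}$, then $\operatorname{avg}_f\mathcal E_\ell(f)\le4\alpha$ for every $\ell$. Lemma 8 gives

$$V^{\pi_{\mathcal G}}\ge V^\star-\frac\varepsilon4-4\alpha L-\frac\varepsilon4=V^\star-\varepsilon.$$

**Number of iterations.** If an iteration does not return, then $\operatorname{avg}_f\widehat{\mathcal E}_\ell(f)>3\alpha$ for some $\ell$. Let $\phi$ be the fraction of $\mathcal G$ with $\widehat{\mathcal E}_\ell(f)>\alpha$. All these candidates are deactivated. Since

$$\widehat{\mathcal E}_\ell(f)\le\mathcal E_\ell(f)+\alpha\le KH+\alpha,$$

we obtain $3\alpha<\alpha+\phi KH$, and in particular $\phi\ge\alpha/(KH)$.

After $\lceil(KH/\alpha)\log(2|\mathcal F|)\rceil$ such iterations at one level, $\mathcal G$ has size at most $1/2$ and is therefore empty. The set cannot become empty at a level where it contains $Q^\star$. So the algorithm returns within $R$ iterations, each of which uses $Ln$ episodes. ∎

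### C.3 Proof of Corollary 3

Put $X:=\sqrt{H\log A\log B}$. Since $B\ge C\ge A$, the quantity rounded up in the definition of $k$ is at least $1$. Hence $k\log A\le2X$.

If $k=H$, then $K=1$. Otherwise $\log K\le(H/k)\log B\le X$. In both cases $K^3A^{2k}\le e^{7X}$. Using $L\le H$ and $1/\alpha\le8H/\varepsilon$,

$$RLn=O\Big(H^8\varepsilon^{-4}e^{7X}\log(2|\mathcal F|)\log\frac{2RL|\mathcal F|}\delta\Big).$$

The last logarithm is

$$O\big(X+\log(2H/\varepsilon)+\log(2|\mathcal F|/\delta)\big)=O\big(e^X(H/\varepsilon)\log(2|\mathcal F|/\delta)\big),$$

which proves the first claim.

In the range of Theorem 1, write $D=C/\varepsilon$. Then $B=4H^2D\le D^2$, so $X\le\sqrt2\,\Lambda$. Also $\log D\le\Lambda$, because $D\le A^H$. Hence $H^9\varepsilon^{-5}\le D^7\le e^{7\Lambda}$, which proves the second claim. ∎
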